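\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\invgap}{\mathbf{inv}}
\newcommand{\thrgap}{\mathbf{thr}}
\newcommand{\tvgap}{\mathbf{tv}}
\newcommand{\calgap}{\mathbf{cal}}
\newcommand{\sufgap}{\mathbf{suf}}
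\newcommand{\sepgap}{\mathbf{sep}}
\newcommand{\indgap}{\mathbf{ind}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Measurement invariance:\\ the implicit fairness criterion of inaccurate learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Simchowitz and Hardt showed that an accurate score is nearly calibrated by group. We ask which fairness criterion unconstrained learning obeys when it is \emph{not} accurate. We study learners that commute with rotations, such as logistic regression, kernel methods and fully connected networks trained by SGD, on isotropic features with a low-dimensional signal. The answer is \emph{measurement invariance}: individuals with the same true risk, or more generally the same signal, receive the same distribution of scores whatever their group. In dimension $d$ the violation is $O(\sqrt{\text{excess risk}/d})$, at every sample size and for arbitrary groups. The guarantee extends to exponentially many groups, or to groups of exponentially small mass, and it persists until the learner has seen $\Omega(d)$ group labels. We give matching lower bounds. As a consequence, when group membership increases with true risk, such a learner can be calibrated by group only if it is accurate.
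\end{abstract}

\section{Introduction}

Risk scores are usually fit with no reference to protected groups, so it matters what this default does to those groups. Liu, Simchowitz and Hardt~\cite{LSH} gave an answer for accurate scores. A score with small excess risk is close to the Bayes score. It therefore nearly satisfies \emph{calibration} and \emph{sufficiency}, and it inherits the Bayes score's violations of \emph{separation} and \emph{independence}.

This argument says nothing when the excess risk is of constant order, as is typical when the number of examples is comparable to the number of features. The errors of the score are then large. One may fear that they fall systematically on one group, especially if the features identify the group.

We ask whether the process of learning has a fairness criterion of its own, one that does not come from closeness to the Bayes score. In a standard high-dimensional model it does. The learned score is nearly independent of group membership \emph{given the true risk}. Psychometricians call this property measurement invariance. It holds however badly the learner overfits, and where it conflicts with calibration, it is calibration that fails.

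\subsection{Our results}\label{sec:ours}

For this overview, take the circle on which \cite{LSH} build their lower bound and raise its dimension. In the \emph{sphere model}, the features $X$ are uniform on the sphere of radius $\sqrt d$ in $\R^d$. The outcome $Y$ is binary, and the calibrated Bayes score $f^B=\E[Y\mid X,A]$ is a strictly increasing function of $\ip{\theta}{X}$ for a unit vector $\theta$. The attribute $A$ is otherwise arbitrary. It may be any function of $X$, so groups may have disjoint supports and very different base rates.

A learner is \emph{equivariant} if rotating the training features rotates the learned score $\fhat$. We assume nothing about its loss, its model class, its convergence or its sample size. Replacing $Y$ by $f^B$ in the separation gap of \cite{LSH} gives the \emph{invariance gap}
\[
\invgap_f(A)=\E\big|\E[f\mid f^B,A]-\E[f\mid f^B]\big| .
\]
Write $\calL(f)-\calL^*$ for the excess square loss of $f$ over $f^B$.

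\begin{theorem}[Informal]
For any equivariant learner and any attribute with a bounded number of values, with high probability
\[
\invgap_{\fhat}(A)\le O\Big(\sqrt{(\calL(\fhat)-\calL^*)/d}\Big).
\]
\end{theorem}

Closeness to $f^B$ alone gives this bound without the factor $1/d$. With that factor, the gap vanishes in high dimension even for a very poor score. The statement concerns a single trained model, not an average over retrainings.

The per-group bounds of \cite{LSH} degrade as $1/\sqrt p$ for a group of mass $p$. Invariance degrades much more slowly.

\begin{theorem}[Informal]
Fix $N\ge2$ arbitrary groups, each of mass at least $p$. With high probability, for all groups and all decision thresholds at once, selection rates at equal true risk differ on average by
\[
O\Big(\sqrt{\log(e/p)\,\log N\,/\,d}\Big).
\]
Ridge-penalized logistic regression attains this rate. If $s$ training examples carry a binary group label, which the learner may use in any equivariant way, the bound holds with $s+\log N$ in place of $\log N$.
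\end{theorem}

Finally, \cite{LSH} point out that calibration does not imply accuracy, since the score $\E[Y\mid A]$ is calibrated. Invariance prevents an unconstrained learner from producing such a score, and this gives a converse to their main theorem.

\begin{theorem}[Informal]
Suppose the share of one of two groups grows at least linearly with the true risk. For any equivariant learner, with high probability the calibration gap satisfies
\[
\calgap_{\fhat}(A)\ge\Omega\big(\calL(\fhat)-\calL^*\big)-O(1/d).
\]
\end{theorem}

Unlike the upper bound of \cite{LSH}, these three results are not distribution-free. They replace an assumption on accuracy with an assumption on symmetry. Theorem~\ref{thm:info} quantifies the cost of departing from that symmetry.

\subsection{Related work}

Measurement invariance comes from educational testing~\cite{Mellenbergh,Meredith}, and it is a form of conditional statistical parity~\cite{CD}. It has long been known that an invariant but noisy test predicts differently for groups of different mean ability~\cite{LinnWerts,Millsap}. Proposition~\ref{prop:conseq} is a nonparametric version of that observation. This literature assumes or tests invariance, whereas we derive it from the learning procedure. For the trade-offs among observable criteria, see \cite{Chouldechova,KMR,EG}.

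Later work on implicit guarantees weakened the accuracy hypothesis of \cite{LSH}. Calibration follows from optimality under post-processing~\cite{BGHN}. Multicalibration~\cite{HKRR} with respect to small networks follows from minimizing population loss over larger networks, for all but a few network sizes~\cite{BGHKN}. These results still require a form of optimality in population loss, and the second restricts the complexity of the groups. We need neither. Analyses of bias amplification~\cite{SBSD,JNBS} treat particular learners on mixtures whose components are the groups. There the groups are visible in the training distribution, which is the complementary situation to ours.

Rotation equivariance has mainly been used to prove sample complexity lower bounds~\cite{Ng,LZA}. For linear estimators it is also known to make the error orthogonal to the signal isotropic, a fact used in high-dimensional studies of logistic regression and its calibration~\cite{SC,BMWX}. Together with results on random projections~\cite{DF}, this anticipates our theorem for linear scores and one large group. We know of no earlier group fairness guarantee for general equivariant learners.

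Our analytic tool is mixing under a random rotation (Proposition~\ref{prop:mix}), and we do not claim it as a contribution. Up to its constant, its first part is a form of a spectral bound of Ellis, Kindler, Lifshitz and Minzer~\cite[Theorem 2.1]{EKLM}. Its second part is an unbalanced version, for the sphere, of their product mixing theorem, proved in the manner of Klartag and Regev~\cite[Theorem 5.2]{KR}. We include a short proof because we need an explicit first-order term. It couples Haar and Gaussian matrices as \cite{EKLM} do, but through the polar decomposition, as in \cite{MP}. The change of measure in Theorem~\ref{thm:info} follows \cite{RZ}.

\section{Formal setup and results}

Let $X\in\R^d$ and $Y\in\{0,1\}$. An \emph{attribute} $A$ is a random variable with $K<\infty$ values, and a \emph{group} $G$ is an event of positive probability. Neither has to be determined by $X$, but both are fixed before the sample is drawn. A \emph{score} is a measurable $f:\R^d\to[0,1]$, and we write $f$ for $f(X)$. Its excess square loss is
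\[
\calE(f):=\calL(f)-\calL^*=\E[(f-f^B)^2],\qquad f^B:=\E[Y\mid X,A].
\]
By Pinsker's inequality, the excess logistic loss is at least $2\calE(f)$. The four gaps of \cite{LSH} are
\begin{align*}
\calgap_f(A)&=\E\big|f-\E[Y\mid f,A]\big|, &
\sufgap_f(A)&=\E\big|\E[Y\mid f]-\E[Y\mid f,A]\big|,\\
\sepgap_f(A)&=\E\big|\E[f\mid Y,A]-\E[f\mid Y]\big|, &
\indgap_f(A)&=\E\big|\E[f\mid A]-\E[f]\big|.
\end{align*}
The letters $c,C$ denote positive universal constants that may change from line to line.

Fix a subspace $V\subset\R^d$ of codimension $m\ge6$, with $X\notin V$ almost surely. Split $X$ into a \emph{signal} and a \emph{nuisance direction},
\[
T:=(P_VX,\|X\|),\qquad U:=P_{V^\perp}X/\|P_{V^\perp}X\|\in\mathbb S^{m-1},
\]
where $P_V$ and $P_{V^\perp}$ are orthogonal projections. The pair $(T,U)$ determines $X$. Let $\sigma$ be the uniform law on $\mathbb S^{m-1}$, and let $\calO\cong O(m)$ be the group of orthogonal maps that fix $V$ pointwise.

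\begin{assumption}\label{asm}
(a) $U$ has law $\sigma$ and is independent of $T$. (b) $f^B$ is a function of $T$.
\end{assumption}

The sphere model satisfies Assumption~\ref{asm} with $V=\mathrm{span}(\theta)$ and $m=d-1$. There, conditioning on $T$ is the same as conditioning on $f^B$. The assumption also covers Gaussian multi-index models, and it places no restriction on the law of $P_VX$.

\begin{definition}
A \emph{learner} maps a sample $S=((X_i,Y_i))_{i\le n}$ and an independent seed $\xi$ to a score $\fhat=\fhat_{S,\xi}$, measurably in all arguments. Let $RS$ be the sample with each $X_i$ replaced by $RX_i$. The learner is \emph{equivariant} if $\calO$ acts measurably on seeds, preserving their law, and $\fhat_{RS,R\xi}(Rx)=\fhat_{S,\xi}(x)$ for all $R\in\calO$.
\end{definition}

Many learners have this property for all of $O(d)$, so they need not know $V$. Examples are ridge-penalized generalized linear models, kernel methods with radial or dot-product kernels, and nearest neighbors. So are fully connected networks of any depth trained by SGD from an i.i.d.\ Gaussian first layer, where $R$ acts on the seed by rotating that layer~\cite{Ng,LZA}. Cross-validation, ensembling, recalibration and binning preserve equivariance. Decision trees, the lasso and Adam do not have it. Unless stated otherwise, $S$ consists of i.i.d.\ copies of $(X,Y)$.

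\begin{definition}[Invariance gaps]
Set $\invgap_f(A):=\E|\E[f\mid T,A]-\E[f\mid T]|$. For a group $G$, let $\rho_t$ be the law of $f$ given $T=t$, and let $\rho^G_t$ be its law given $T=t$ and $G$. The \emph{threshold gap} and the \emph{total variation gap} are
\[
\thrgap_f(G):=\E\big[\KS(\rho^G_T,\rho_T)\mid G\big],\qquad
\tvgap_f(G):=\E\big[\TV(\rho^G_T,\rho_T)\mid G\big],
\]
where $\KS(\rho,\rho'):=\sup_\tau|\rho(\tau,\infty)-\rho'(\tau,\infty)|$. For an attribute, $\thrgap_f(A)$ and $\tvgap_f(A)$ are the averages over the groups $\{A=a\}$ with weights $\Pr[A=a]$.
\end{definition}

Since scores lie in $[0,1]$, we have $\invgap_f(A)\le\thrgap_f(A)\le\tvgap_f(A)$. The last two vanish exactly when $f$ and $A$ are independent given $T$.

\subsection{Measurement invariance}\label{sec:upper}

The three theorems of this section hold for every sample size. They are proved in Appendix~\ref{app:upper}.

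\begin{theorem}[Invariance is Upper Bounded by Excess Risk per Dimension]\label{thm:main}
Under Assumption~\ref{asm}, any equivariant learner satisfies, with probability at least $1-\delta$,
\[
\invgap_{\fhat}(A)\le 2e\sqrt{\frac{(K-1)\,\calE(\fhat)\,\log(e^2/\delta)}{m}} .
\]
\end{theorem}

The idea is that $\fhat$ has the same law as a random rotation of itself, while the groups stay fixed. Neither $\fhat$ nor the groups need have any regularity, so concentration for Lipschitz functions does not apply. We use instead that \emph{any} two functions on the sphere are decorrelated by a random rotation, with Gaussian tails.

\begin{theorem}[Many Small Groups]\label{thm:many}
Let $G_1,\dots,G_N$ be groups of masses $p_1,\dots,p_N$. Under Assumption~\ref{asm}, any equivariant learner satisfies, with probability at least $1-\delta$ and for all $j$ simultaneously,
\[
\thrgap_{\fhat}(G_j)\le C\sqrt{\frac{\log(e/p_j)\,\log(2N/\delta)}{m}} .
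\]
If the learner's scores take at most $B$ values, the same holds for $\tvgap_{\fhat}(G_j)$ with an extra factor $\sqrt{\log(eB)}$.
\end{theorem}

By a union bound, the theorem holds for $M$ trained models at once with $NM$ in place of $N$. Choosing among retrainings, even with full knowledge of the groups, therefore has little effect on invariance.

We now drop Assumption~\ref{asm}. We also allow $S$ to have any law $P_S$ and to contain group labels, which rotations leave unchanged. Define the \emph{asymmetry} of the sample and of a group by
\[
\gamma:=\inf_{Q}\KL(P_S\,\|\,Q),\qquad
\kappa(G):=\E\big[\KL(P_{U\mid T,G}\|\sigma)+\KL(P_{U\mid T}\|\sigma)\,\big|\,G\big],
\]
where $Q$ ranges over $\calO$-invariant laws on samples.

\begin{theorem}[Violating Invariance Requires Information]\label{thm:info}
For any equivariant learner and any groups with $\kappa(G_j)<\infty$,
\[
\E\Big[\max_{j\le N}\frac{\thrgap_{\fhat}(G_j)^2}{1+\kappa(G_j)}\Big]\le C\,\frac{\gamma+\log(2N)}{m}.
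\]
For scores with at most $B$ values, the same holds for $\tvgap$ with an extra factor $\log(eB)$. If $S$ consists of $n$ i.i.d.\ examples, the first $s$ of which include the value of $A$, then
\[
\gamma\le n\,\KL(P_{T,Y,U}\,\|\,P_{T,Y}\otimes\sigma)+s\log K .
\]
Under Assumption~\ref{asm}, the first term is zero and $\kappa(G)\le\log(1/\Pr[G])$.
\end{theorem}

Thus a fairness intervention with $o(m)$ labels of a binary attribute still returns a nearly invariant score, whichever criterion it was designed to enforce. The tolerance for anisotropic data is more limited, because that term grows with $n$.

\subsection{Lower bounds for sufficiency and calibration}

The invariance gaps involve the unobserved signal, but they control the four observable gaps. Let $\calE_0(f):=\E[\Var(f^B\mid f)]$, the excess risk that remains after the best recalibration of $f$.

\begin{proposition}\label{prop:conseq}
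Let Assumption~\ref{asm}(b) hold and let $f$ be any score.
\begin{itemize}
\item[(a)] With $\bar f:=\E[f\mid T]$, both $|\sepgap_f(A)-\sepgap_{\bar f}(A)|$ and $|\indgap_f(A)-\indgap_{\bar f}(A)|$ are at most $\invgap_f(A)$.
\item[(b)] Suppose $A\in\{0,1\}$ and $\Pr[A=1\mid T]=h(f^B)$, where all difference quotients of $h:[0,1]\to[0,1]$ are at least $\lambda\ge0$. Then
\[
\calgap_f(A)\ge\lambda\,\calE(f)-\tfrac12\invgap_f(A),\qquad
\sufgap_f(A)\ge2\lambda\,\calE_0(f)-2\,\tvgap_f(A).
\]
The negative part of $\Cov(Y,A\mid f)$ has expectation at most $\tvgap_f(A)$. If $h$ is also $\Lambda$-Lipschitz, then $\sufgap_f(A)\le2\Lambda\,\calE_0(f)+2\,\tvgap_f(A)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:conseq}. If two groups have the same distribution of the signal, the proposition and Theorem~\ref{thm:many} show that a binned learned score nearly satisfies independence, separation and sufficiency together. If group $1$ has higher risk in the sense of (b), the violation of sufficiency has a definite sign: at equal scores, group $1$ has the higher outcome rate.

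\begin{corollary}[Calibration Requires Accuracy]\label{cor:cal}
Under Assumption~\ref{asm} and the hypothesis of Proposition~\ref{prop:conseq}(b) with $\lambda>0$, any equivariant learner satisfies, with probability at least $1-\delta$,
\[
\calgap_{\fhat}(A)\ge\frac{\lambda}{2}\,\calE(\fhat)-\frac{4\log(e^2/\delta)}{\lambda m}.
\]
\end{corollary}

In the other direction, \cite{LSH} prove $\calgap_f(A)\le\sqrt{\calE(f)}$. So for fixed $\lambda$ and $m\to\infty$, the calibration gap of the learned score tends to zero in probability if and only if its excess risk does. At constant excess risk, the calibration gap is of constant order while the invariance gap is $O(m^{-1/2})$.

\subsection{Lower bounds for invariance}

A \emph{cap group} of mass $p$ is an event $\{\ip{w}{U}\ge z\}$ of probability $p$, for a unit vector $w\in V^\perp$. The next theorem is proved in Appendix~\ref{app:lower}. Its first two parts apply to the decisions of ridge-penalized logistic regression without intercept.

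\begin{theorem}\label{thm:lower}
Consider the sphere model and let $p\le1/4$. In (a) and (b), let $1\le n\le d/4$, and let an equivariant learner output $\fhat(x)=\Ind{\ip{\widehat\theta}{x}>0}$ for a nonzero $\widehat\theta\in\mathrm{span}(X_1,\dots,X_n)$.
\begin{itemize}
\item[(a)] If $\delta\le1/8$ and $\log(1/p)\log(1/\delta)\le cm$, then for each cap group $G$ of mass $p$, with probability at least $\delta$,
\[
\thrgap_{\fhat}(G)\ge c\sqrt{\log(1/p)\log(1/\delta)/m}.
\]
\item[(b)] If $N\ge8$ and $\log(1/p)\log N\le cm$, there are $N$ cap groups of mass $p$ such that $\max_j\thrgap_{\fhat}(G_j)\ge c\sqrt{\log(1/p)\log N/m}$ with probability at least $1/3$.
\item[(c)] If $B\ge2$ and $\log(1/p)\log B\le cm$, some equivariant learner with at most $B$ score values has $\E\,\tvgap_{\fhat}(G)\ge c\sqrt{\log(1/p)\log B/m}$ for each cap group $G$ of mass $p$.
\end{itemize}
\end{theorem}

The threshold bound of Theorem~\ref{thm:many} is therefore optimal in $p$, $\delta$, $N$ and $m$. Theorem~\ref{thm:main} is optimal for $K=2$, including at small excess risk. To see this, take $A=\mathbf 1_G$ with $p=1/4$ and the equivariant score $(1-\epsilon)f^B+\epsilon\fhat$. Its excess risk is at most $\epsilon^2$ and its invariance gap is at least $\frac\epsilon4\thrgap_{\fhat}(G)$. For the total variation gap, $\log B$ and $\log(N/\delta)$ are each necessary, but we do not claim that their product is.

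\section{Examples}

Three examples in the sphere model mark the limits of our results.

\subsection{Order $d$ group labels suffice to break invariance}

Let $A=\Ind{\ip wX>0}$ for a unit vector $w\perp\theta$, so that $A$ is independent of $T$. Given $1\le s\le d$ group labels, set $\widehat w=\sum_{i\le s}(2A_i-1)X_i$ and $\fhat(x)=\Ind{\ip{\widehat w}{x}>0}$. Let $r=\ip{\widehat w}{w}/\|\widehat w\|\ge0$. Then
\[
\invgap_{\fhat}(A)\ge2\,\Cov(\fhat,A)=\arcsin(r)/\pi\ge r/\pi .
\]
We have $\E\ip{\widehat w}{w}=s\,\E|\ip wX|\ge cs$. The components of the summands orthogonal to $w$ are independent and centered, so $\E\|\widehat w\|^2\le s^2+sd$. Cauchy--Schwarz gives $\E r^2\ge(\E\ip{\widehat w}{w})^2/\E\|\widehat w\|^2\ge cs/d$. This matches the dependence on $s$ in Theorem~\ref{thm:info}.

\subsection{Symmetry under permutations is not enough}

Let $\theta=e_1$, and consider the decision stump $\fhat(x)=\Ind{x_J>0}$ on a uniformly random coordinate $J$. This learner treats all coordinates alike. With probability $1-1/d$, one of the $d-1$ groups $\{\ip{e_j}{X}>0\}$, $j\ge2$, has threshold gap $1/2$. For an equivariant learner all of these gaps are $O(\sqrt{\log d/d})$.

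\subsection{The hypotheses impose no further constraint}

Let $(\rho_t)$ be any measurable family of laws on $[0,1]$, with quantile functions $F_t^{-1}$. Let $\Psi$ be the distribution function of one coordinate of $U$, and draw the seed $\xi$ from $\sigma$. The score $F_T^{-1}(\Psi(\ip{\xi}{U}))$ is equivariant and has law $\rho_t$ given $T=t$. So our hypotheses force a score to act as nearly the same noisy channel from $T$ for every group, and they allow that channel to be arbitrary.

\paragraph{Conclusion.}
Group calibration is a property that unconstrained learning acquires by being accurate. For equivariant learners on isotropic data, measurement invariance is present from the first sample. Such a learner spreads its errors evenly over groups at each level of true risk. For that reason it is miscalibrated, to the extent that it errs, between groups whose risks are ordered. Invariance also takes the true risk as given, so it offers no protection against bias in the outcome $Y$ itself. It remains open what replaces it for trees and adaptive optimizers, and for features far from isotropic.

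\appendix

\section{Mixing under a Random Rotation}\label{app:mix}

Let $R$ be Haar distributed on $O(m)$, with $m\ge6$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\ip\cdot\cdot$, $\|\cdot\|$ for the inner product and norm of $L^2(\sigma)$ or of a Euclidean space. For a probability density $a$ with respect to $\sigma$, let $\mu_a:=\sqrt m\int u\,a(u)\,d\sigma(u)$.

\begin{proposition}\label{prop:mix}
Let $q\ge2$.
\begin{itemize}
\item[(i)] If $\varphi,\psi\in L^2(\sigma)$ have mean zero, then $\|\ip{\varphi}{\psi\circ R}\|_q\le2\sqrt{q/m}\,\|\varphi\|\,\|\psi\|$.
\item[(ii)] Let $a\le e^\alpha$ and $b\le e^\beta$ be probability densities, with $\alpha,\beta\ge1$ and $\eta:=q\alpha\beta/m\le1/3936$. Then
\[
\|\ip{R\mu_a}{\mu_b}\|_q\le C\sqrt\eta,\qquad
\big\|\ip{a}{b\circ R}-1-\ip{R\mu_a}{\mu_b}\big\|_q\le C\eta .
\]
\end{itemize}
\end{proposition}

We use two standard facts. First, $L^2(\sigma)$ is the orthogonal sum of the spaces $H_\ell$ of spherical harmonics of degree $\ell$~\cite[Chapter IV]{SW}. Each $H_\ell$ is an irreducible representation of $O(m)$, of dimension $\binom{m+\ell-2}{\ell}+\binom{m+\ell-3}{\ell-1}$. After rescaling, it is equivariantly isometric to the space of traceless symmetric $\ell$-tensors. We write $\varphi_\ell$ for the projection of $\varphi$ on $H_\ell$.

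Second, a polynomial $W$ of degree at most $\ell$ in independent Gaussians satisfies $\|W\|_q\le(q-1)^{\ell/2}\|W\|_2$ for $q\ge2$. This is Gaussian hypercontractivity~\cite[Chapter 5]{Janson}.

\begin{lemma}\label{lem:coef}
Let $\ell\ge1$, let $\varphi,\psi\in H_\ell$ have norm one, and put $F(R)=\ip{\varphi}{\psi\circ R}$. For $q\ge2$ and $M\ge12$,
\begin{align}
\|F\|_q&\le(3q\ell/m)^{\ell/2},\label{eq:low}\\
\|F\|_q&\le2^{-m/(Mq)}\qquad\text{if }\ell>m/(Mq).\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Identify $\varphi,\psi$ with unit traceless symmetric tensors. Then $F(R)=\ip{R^{\otimes\ell}\varphi}{\psi}$, and this formula defines $F$ on all $m\times m$ matrices. Let $\Gamma$ have independent $N(0,1/m)$ entries, with polar decomposition $\Gamma=RP$. Then $R$ is Haar distributed and independent of $P=(\Gamma^\top\Gamma)^{1/2}$, and the law of $P$ is invariant under conjugation by $O(m)$.

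The bilinear form $\E\ip{P^{\otimes\ell}\,\cdot}{\cdot}$ on traceless symmetric tensors is symmetric and $O(m)$-invariant. By irreducibility it equals $c_\ell\ip\cdot\cdot$ for a scalar $c_\ell$. Hence
\[
\E[F(\Gamma)\mid R]=\E\big[\ip{P^{\otimes\ell}\varphi}{(R^\top)^{\otimes\ell}\psi}\mid R\big]=c_\ell F(R).
\]
To bound $c_\ell$, extend the form sesquilinearly and evaluate it at $z^{\otimes\ell}$, where $z=(e_1+ie_2)/\sqrt2$. This unit tensor is traceless because $z^\top z=0$. By Jensen's inequality,
\[
c_\ell=\E\Big(\frac{P_{11}+P_{22}}2\Big)^\ell\ge(\E\omega)^\ell,
\]
where $\omega$ is a uniformly chosen singular value of $\Gamma$. We have $\E\omega^2=1$ and $\E\omega^4=2+1/m\le3$. H\"older's inequality $\E\omega^2\le(\E\omega)^{2/3}(\E\omega^4)^{1/3}$ then gives $c_\ell\ge3^{-\ell/2}$.

Now expand $\E F(\Gamma)^2$ by Wick's formula. A pairing that joins two entries within one copy of $F$ takes a trace of $\varphi$, and so contributes zero. By symmetry of the tensors, each of the other $\ell!$ pairings contributes $m^{-\ell}$. Thus $\|F(\Gamma)\|_2\le(\ell/m)^{\ell/2}$. Conditional Jensen and hypercontractivity give $c_\ell\|F(R)\|_q\le\|F(\Gamma)\|_q\le(q\ell/m)^{\ell/2}$, which proves \eqref{eq:low}.

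For \eqref{eq:high}, put $r=m/(M\ell)<q$ and note that $|F(R)|\le1$. If $r\ge2$, then \eqref{eq:low} gives
\[
\E|F|^q\le\E|F|^r\le(3/M)^{m/(2M)}\le2^{-m/M}.
\]
If $r<2$, then $\ell\ge\ell_0:=\lceil m/(2M)\rceil$. Since $m\ge6$, we have $4\ell_0\le m/6+4\le m-1$. Therefore
\[
\dim H_\ell\ge\binom{m+\ell_0-2}{\ell_0}\ge\Big(\frac{m-1}{\ell_0}\Big)^{\ell_0}\ge4^{\ell_0}\ge2^{m/M},
\]
and Schur orthogonality gives $\E|F|^q\le\E F^2=1/\dim H_\ell\le2^{-m/M}$.
\end{proof}

\begin{lemma}\label{lem:level}
A probability density $a\le e^\alpha$ satisfies $\|a_\ell\|\le\big(e^2(1+\alpha/\ell)\big)^{\ell/2}$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}
Extend a unit $\varphi\in H_\ell$ to a homogeneous polynomial, and let $g$ be a standard Gaussian vector. Its length and direction are independent, so for $r\ge2$,
\[
\|\varphi\|_{L^r(\sigma)}=\frac{\|\varphi(g)\|_r}{\big\|\,\|g\|^\ell\big\|_r}\le(r-1)^{\ell/2}\frac{\|\varphi(g)\|_2}{\big\|\,\|g\|^\ell\big\|_2}=(r-1)^{\ell/2}.
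\]
Since $\|a\|_{L^{r/(r-1)}(\sigma)}\le e^{\alpha/r}$, H\"older's inequality gives $\ip a\varphi\le e^{\alpha/r}(r-1)^{\ell/2}$. Take $r=2+\alpha/\ell$, so that $\alpha/r\le\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
(i) Apply Lemma~\ref{lem:coef} with $M=12$. For $\ell\le m/(12q)$, the bound \eqref{eq:low} is at most $\sqrt{3q\ell/m}\;2^{1-\ell}\le\sqrt{3q/m}$. For larger $\ell$, the bound \eqref{eq:high} is at most $2\sqrt{q/m}$, because $\sqrt x\,2^{-x/12}<2$ for all $x>0$. The triangle inequality and Cauchy--Schwarz give
\[
\|\ip{\varphi}{\psi\circ R}\|_q\le2\sqrt{q/m}\sum_{\ell\ge1}\|\varphi_\ell\|\,\|\psi_\ell\|\le2\sqrt{q/m}\,\|\varphi\|\,\|\psi\|.
\]

(ii) Write $\ip a{b\circ R}=1+\sum_{\ell\ge1}F_\ell$ with $F_\ell=\ip{a_\ell}{b_\ell\circ R}$. Since $a_1(u)=\sqrt m\ip{\mu_a}{u}$, we have $F_1=\ip{R\mu_a}{\mu_b}$. Note that $3e^4\le164$ and $\ell(1+\alpha/\ell)(1+\beta/\ell)\le\ell+3\alpha\beta$. So \eqref{eq:low} and Lemma~\ref{lem:level} give
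\[
\|F_\ell\|_q\le x_\ell^{\ell/2},\qquad x_\ell:=164\,(q\ell/m+3\eta)\le656\,\ell\eta .
\]
The case $\ell=1$ is the first claim.

Take $M=1312$, so that $M\eta\le1/3$. For $2\le\ell\le m/(Mq)$ we have $x_\ell\le1/4$. These terms therefore sum to at most $656\eta\sum_{\ell\ge2}\ell\,2^{2-\ell}\le C\eta$. By \eqref{eq:high} and Cauchy--Schwarz, the remaining terms sum to at most
\[
\|a\|\,\|b\|\,2^{-m/(Mq)}\le\exp\Big(\alpha\beta-\frac{\alpha\beta\log2}{M\eta}\Big)\le\exp\Big(-\frac{\log2}{2M\eta}\Big)\le3M\eta .
\]
Here we used $\|a\|\|b\|\le e^{(\alpha+\beta)/2}\le e^{\alpha\beta}$ and $\log2/(M\eta)\ge2$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Let $R$ be Haar distributed on $\calO$, independently of $(S,\xi)$. If the law of $S$ is $\calO$-invariant, then $(R^{-1}S,R^{-1}\xi)$ has the law of $(S,\xi)$. By equivariance,
\begin{equation}\label{eq:sym}
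\fhat\ \text{ has the same law as }\ \fhat\circ R .
\end{equation}
Under Assumption~\ref{asm}, $U$ is uniform and independent of $(T,Y)$, so \eqref{eq:sym} applies. It then suffices to bound the gaps of $f\circ R$ for a fixed score $f$. Write $f_t(u)$ for the value of $f$ at the point with signal $t$ and direction $u$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\pi_{a,t}(u)=\Pr[A=a\mid T=t,U=u]$ and $p_{a,t}=\int\pi_{a,t}\,d\sigma$. By Assumption~\ref{asm}(a),
\[
\invgap_{f\circ R}(A)=\E_T\sum_a\big|\ip{\pi_{a,T}-p_{a,T}}{(f_T-\E[f\mid T])\circ R}\big| .
\]
Since $0\le\pi_{a,t}\le1$, Cauchy--Schwarz gives
\[
\sum_a\|\pi_{a,t}-p_{a,t}\|\le\sum_a\sqrt{p_{a,t}(1-p_{a,t})}\le\sqrt{K-1}.
\]
By Assumption~\ref{asm}(b), $\E\Var(f\mid T)\le\calE(f)$. Minkowski's inequality and Proposition~\ref{prop:mix}(i) now give
\[
\|\invgap_{f\circ R}(A)\|_q\le2\sqrt{\frac{q(K-1)}m}\;\E\sqrt{\Var(f\mid T)}\le2\sqrt{\frac{q(K-1)\calE(f)}m}.
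\]
A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Take $q=\log(e^2/\delta)$, note that $\calE(f\circ R)=\calE(f)$, and apply \eqref{eq:sym}. \qed

\subsection{A bound for one value of the signal}

\begin{lemma}\label{lem:fibre}
Let $\nu$ be a law on $\mathbb S^{m-1}$ with $D:=\KL(\nu\|\sigma)<\infty$, and let $\varphi$ be a real measurable function. Let $\rho$ be the law of $\varphi$ under $\sigma$, and $\rho_R$ the law of $\varphi\circ R$ under $\nu$. For $q\ge2$,
\[
\|\KS(\rho_R,\rho)\|_q\le C\sqrt{q(1+D)/m}.
\]
If $\varphi$ takes at most $B$ values, then $\|\TV(\rho_R,\rho)\|_q\le C\sqrt{q(1+D)\log(eB)/m}$.
\end{lemma}

\begin{proof}
Suppose first that $\nu$ has a density $a\le e^\alpha$ with $\alpha\ge1$. We prove both bounds with $\alpha$ in place of $1+D$. For a set $E$ of positive measure, define its \emph{deficit}
\[
\Delta(E):=\big(\sigma(E)-\nu(R^{-1}E)\big)_+=\sigma(E)\,\big(1-\ip a{b\circ R}\big)_+,\qquad b=\mathbf 1_E/\sigma(E).
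\]
Then, for every $q\ge2$,
\begin{equation}\label{eq:deficit}
\|\Delta(E)\|_q\le C\,\sigma(E)\sqrt{q\alpha\log(e/\sigma(E))/m}.
\end{equation}
This follows from Proposition~\ref{prop:mix}(ii) when the quantity under the root is at most $1/3936$, and from $\Delta(E)\le\sigma(E)$ otherwise.

\emph{Total variation.} If $E_j$ are the level sets of $\varphi$ of positive measure, then $\TV(\rho_R,\rho)=\sum_j\Delta(E_j)$. Sum \eqref{eq:deficit} over $j$ and use Jensen's inequality in the form $\sum_j\sigma(E_j)\sqrt{\log(e/\sigma(E_j))}\le\sqrt{\log(eB)}$.

\emph{Thresholds.} Since $\sigma$ has no atoms, we can rank points by $\varphi$ and break ties within each level set of positive measure. This gives a function $\zeta$, uniform on $[0,1]$ under $\sigma$, such that each set $\{\varphi>\tau\}$ equals some $\{\zeta>x\}$ up to a null set. For $k\ge1$, let $\Delta_k$ be the largest deficit of $\{\zeta\in I\}$ over the $2^k$ dyadic intervals $I$ of length $2^{-k}$. Applying \eqref{eq:deficit} with exponent $q+k$,
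\[
\|\Delta_k\|_q\le\|\Delta_k\|_{q+k}\le2^{k/(q+k)}\,C\,2^{-k}\sqrt{(q+k)\alpha k/m}\le Ck\,2^{-k}\sqrt{q\alpha/m}.
\]
Up to null sets, each of $[0,x]$ and $(x,1]$ is a disjoint union of such intervals, at most one of each length. So $\{\zeta\le x\}$ and $\{\zeta>x\}$ both have deficit at most $\sum_k\Delta_k$. The surplus of either set is the deficit of the other, so $\KS(\rho_R,\rho)\le\sum_k\Delta_k$. Summing over $k$ gives the bound.

\emph{General $\nu$.} Let $a$ be its density and put $w(y)=\sigma(a>y)$ for $y\ge0$. Then $w$ is a probability density on $[0,\infty)$, and $\nu=\int\nu_y\,w(y)\,dy$, where $\nu_y$ is uniform on $\{a>y\}$. The bounded case applies to $\nu_y$ with $\alpha(y)=1+\log(1/w(y))$. Gibbs' inequality against the density $(1+y)^{-2}$ gives
\[
\int w\log\frac1w\,dy\le2\int w(y)\log(1+y)\,dy\le2\int a\log(1+a)\,d\sigma\le2(D+1).
\]
The middle step is Fubini's theorem, and the last uses $a\log(1+1/a)\le1$. Hence $\int\sqrt{\alpha(y)}\,w(y)\,dy\le\sqrt{2D+3}$. Both distances are convex in $\nu$, so Minkowski's inequality completes the proof.
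\end{proof}

\subsection{Proofs of Theorems~\ref{thm:many} and~\ref{thm:info}}

Fix a score $f$ and a group $G$, without Assumption~\ref{asm}. Apply Lemma~\ref{lem:fibre} to $\varphi=f_t$ twice, with $\nu=P_{U\mid T=t,G}$ and with $\nu=P_{U\mid T=t}$. The reference law $\rho$ is the same both times. Use the triangle inequality and average over $T$ given $G$. By the inequalities of Minkowski and Jensen,
\begin{equation}\label{eq:master}
\|\thrgap_{f\circ R}(G)\|_q\le C_0\sqrt{q(1+\kappa(G))/m}\qquad(q\ge2)
\end{equation}
for a universal $C_0$. The same holds for $\tvgap$ with an extra factor $\sqrt{\log(eB)}$, and the rest of the argument is identical for the two gaps.

Under Assumption~\ref{asm}(a), the second term in $\kappa(G)$ is zero. By the chain rule, the first is at most $\KL(P_{T,U\mid G}\|P_{T,U})\le\log(1/\Pr[G])$. Theorem~\ref{thm:many} follows from \eqref{eq:sym}, Markov's inequality with $q=\log(e^2N/\delta)$, and a union bound.

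For Theorem~\ref{thm:info}, put $W_j=\thrgap_{\fhat}(G_j)\big/\big(C_0\sqrt{(1+\kappa(G_j))/m}\big)$. This is a function of $(S,\xi)$; the gap itself is always computed under the true population. If $S$ is drawn from an $\calO$-invariant law $Q$, then \eqref{eq:sym} and \eqref{eq:master} give $\|W_j\|_q\le\sqrt q$ for $q\ge2$. Therefore
\[
\E_Q\,e^{W_j^2/(4e)}\le1+\sum_{k\ge1}\frac{(2k)^k}{(4e)^k\,k!}\le2 .
\]
The seed has the same law under $P_S$ and $Q$. The Donsker--Varadhan inequality gives
\[
\frac1{4e}\,\E_{P_S}\max_jW_j^2\le\KL(P_S\|Q)+\log\E_Q\,e^{\max_jW_j^2/(4e)}\le\KL(P_S\|Q)+\log(2N),
\]
and we take the infimum over $Q$.

To bound $\gamma$, let $Q$ draw each $(T_i,Y_i,U_i)$ from $P_{T,Y}\otimes\sigma$ and each group label independently from $P_A$. Every example contributes $\KL(P_{T,Y,U}\|P_{T,Y}\otimes\sigma)$. Every group label adds the mutual information $I(A;X,Y)\le\log K$. \qed

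\section{Proofs of Proposition~\ref{prop:conseq} and Corollary~\ref{cor:cal}}\label{app:conseq}

Since $Y$ is binary, Assumption~\ref{asm}(b) says that $Y$ is independent of $(X,A)$ given $T$.

\paragraph{Part (a).}
Let $r=f-\bar f$. Then $\E[r\mid Y,T]=0$ and $\E[r\mid Y,T,A]=\E[r\mid T,A]$. The first identity gives $\E[r\mid Y]=0$ and $\E r=0$. By the second identity and Jensen's inequality, both $\E|\E[r\mid Y,A]|$ and $\E|\E[r\mid A]|$ are at most $\E|\E[r\mid T,A]|=\invgap_f(A)$. The claim follows from the triangle inequality.

\paragraph{Part (b), calibration.}
For binary $A$ we have $\invgap_f(A)=2\,\E|\Cov(f,A\mid T)|$. The slope condition gives
\begin{align*}
\lambda\,\calE(f)&\le\E\big[(f^B-f)(h(f^B)-h(f))\big]\\
&=\E\big[(Y-f)(A-h(f))\big]+\E\big[(f-f^B)(A-h(f^B))\big].
\end{align*}
The first term is at most $\calgap_f(A)$, because $A-h(f)$ is a function of $(f,A)$ with values in $[-1,1]$. The second equals $\E\,\Cov(f,A\mid T)\le\frac12\invgap_f(A)$.

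\paragraph{Part (b), sufficiency.}
Likewise $\sufgap_f(A)=2\,\E|\Cov(Y,A\mid f)|$, and
\[
\Cov(Y,A\mid f)=\Cov\big(f^B,h(f^B)\mid f\big)+\E\big[(f^B-\E[f^B\mid f])(A-h(f^B))\,\big|\,f\big].
\]
Writing the first term with a conditionally independent copy of $f^B$ shows that it is at least $\lambda\Var(f^B\mid f)\ge0$, and at most $\Lambda\Var(f^B\mid f)$ if $h$ is $\Lambda$-Lipschitz. Conditioning on $(T,f)$ shows that the second term has expected absolute value at most
\[
\E\big|\Pr[A=1\mid T,f]-\Pr[A=1\mid T]\big|=\TV\big(P_{T,A,f},\,P_TP_{A\mid T}P_{f\mid T}\big)=\tvgap_f(A).
\]
The three remaining claims follow. \qed

\paragraph{Corollary~\ref{cor:cal}.}
Let $q=\log(e^2/\delta)$. On the event of Theorem~\ref{thm:main},
\[
\tfrac12\invgap_{\fhat}(A)\le e\sqrt{\calE(\fhat)\,q/m}\le\frac\lambda2\,\calE(\fhat)+\frac{e^2q}{2\lambda m}.
\]
Substitute this into part (b) and use $e^2/2\le4$. \qed

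\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Z$ be $\sqrt m$ times one coordinate of $U$. Its density is $c_m(1-z^2/m)_+^{(m-3)/2}$ with $1/4\le c_m\le2/5$, and this is at least $e^{-z^2}/4$ when $z^2\le m/2$. Hence $\Pr[Z\ge1/2]\ge0.3$ and $\E|Z|\ge0.3$. Moreover,
\begin{equation}\label{eq:quantile}
\Pr\Big[Z\ge\tfrac18\sqrt{\log(1/y)}\Big]\ge y\qquad\text{for }e^{-m/2}\le y\le1/4 .
\end{equation}
If $\log(1/y)\le16$, this follows from $\Pr[Z\ge1/2]\ge0.3$. Otherwise it follows from $\Pr[Z\ge z]\ge e^{-(z+1)^2}/4$, since then $z+1\le\frac38\sqrt{\log(1/y)}$.

Let $a$ be the uniform density on a cap of mass $p$, and let $\alpha=\log(1/p)$. By \eqref{eq:quantile}, $\|\mu_a\|\ge\sqrt\alpha/8$. For any density $b$, the variable $\ip{R\mu_a}{\mu_b}$ has the law of $\|\mu_a\|\,\|\mu_b\|\,Z/\sqrt m$.

\paragraph{Part (a).}
Let $\phi$ be the angle between $\widehat\theta$ and $\theta$. Call a halfspace rule \emph{oblique} if $\cos^2\phi\le1/2$. The span of the $X_i$ is a uniformly random $n$-dimensional subspace, so the projection of $\theta$ on it has expected squared length $n/d\le1/4$. By Markov's inequality, $\fhat$ is oblique with probability at least $1/2$.

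Fix an oblique $f$ and let $b(u)=2\,\E_T[f_T(u)]$. This is a probability density bounded by $2$. Since $G$ is independent of $T$,
\[
\thrgap_{f\circ R}(G)\ge\tfrac12\,\big|\ip a{b\circ R}-1\big| .
\]
We claim that $\|\mu_b\|\ge c$. Let $v$ be the direction of $P_{V^\perp}\widehat\theta$, let $Z=\sqrt m\ip vU$, and let $\tau=\ip\theta X$. Then $f=\Ind{Z>-z_\tau}$, where $z_\tau=\tau\cot\phi\,\sqrt{m/(d-\tau^2)}$. By symmetry of $Z$,
\[
\E[fZ\mid\tau]=\E\big[Z\,\Ind{Z>|z_\tau|}\mid\tau\big]\ge0 .
\]
When $|\tau|\le1/2$ we have $|z_\tau|\le1/2$, and this expectation is at least $0.15$. The density bound above, in dimension $d$, gives $\Pr[|\tau|\le1/2]\ge e^{-1/4}/4$. So $\|\mu_b\|\ge2\,\E[fZ]\ge c$.

Put $q=\log(1/\delta)\ge2$. By \eqref{eq:quantile} with $y=2\delta$, applied to both tails, $|\ip{R\mu_a}{\mu_b}|\ge c\sqrt{q\alpha/m}$ with probability at least $4\delta$. By Proposition~\ref{prop:mix}(ii) with $\beta=1$, the remainder exceeds $Cq\alpha/m$ in absolute value with probability at most $\delta$. When $q\alpha/m$ is below a small universal constant, we conclude that
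\begin{equation}\label{eq:oblique}
\Pr_R\Big[\thrgap_{f\circ R}(G)\ge c\sqrt{q\alpha/m}\Big]\ge3\delta .
\end{equation}
Part (a) follows from \eqref{eq:sym}.

\paragraph{Part (b).}
Draw the centers of the $N$ caps independently from $\sigma$. Rotating a cap is equivalent to rotating the score. By \eqref{eq:oblique} with $\delta=1/N$, a fixed oblique $f$ has the stated gap on some cap with probability at least $1-e^{-3}$. Over both the caps and $\fhat$, the probability is at least $(1-e^{-3})/2>1/3$. Some fixed choice of caps does at least as well.

\paragraph{Part (c).}
Let $k=\lfloor\log_2B\rfloor$. The learner draws $k$ random orthonormal directions in $V^\perp$, and encodes the signs of $U$ along them as $2^k$ distinct scores. Let $b_j$ be the uniform densities on the $2^k$ orthants defined by the first $k$ coordinates. Then $b_j\le e^k$ and $\|\mu_{b_j}\|=\sqrt k\,\E|Z|$. By Proposition~\ref{prop:mix}(ii) with $q=2$,
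\[
\E\,\tvgap_{\fhat}(G)=\frac12\sum_j2^{-k}\,\E\big|\ip a{b_j\circ R}-1\big|\ge c\sqrt{\frac{\alpha k}m}-C\,\frac{\alpha k}m .
\]
The first term dominates when $\alpha k/m$ is below a small universal constant. \qed

\end{document}
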